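# Supersymmetry for Circular Ensembles: an Exact Color–Flavor Transformation for All Ten Symmetry Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The color–flavor transformation converts a Haar average over U(N), O(N) or Sp(N) into a supermatrix integral. We extend it to the seven families of classical compact symmetric spaces that are not groups, among them Dyson's Circular Orthogonal and Symplectic Ensembles. Each ensemble is mapped exactly onto its own σ-model superspace, without massive modes. If every flavor sector contains equally many bosons and fermions, the supermatrix integral, written in explicit coordinates, converges for every matrix size. For other flavor numbers it converges under explicit inequalities, and the identity always holds in the sense of analytic continuation. The method also treats ensembles with fixed determinant or Pfaffian. In particular it gives a supersymmetric transformation for SU(N), as a convergent sum over baryon numbers.

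## I. Introduction

Disordered and chaotic systems are often modeled by a random scattering matrix or Floquet operator. Depending on the symmetries of the system, this matrix lies in one of ten families of compact symmetric spaces. Three of the families are groups. The other seven are coset spaces, such as U(N)/O(N) for time-reversal invariant systems.

For group-valued disorder, Zirnbauer [1] found an identity that replaces the disorder ("color") integral by an integral over a σ-model ("flavor") superspace. He treated the Circular Orthogonal Ensemble (COE) indirectly, by writing its elements as $UU^t$ and transforming the integral over $U$. The resulting superspace is larger than Efetov's orthogonal one, which emerges only as a saddle-point manifold at large $N$. Thus the massive modes, which the transformation avoids for groups, return for coset spaces.

Later work on the transformation has concentrated on groups. In [2] the supersymmetric identity for U(N), O(N) and Sp(N) is established in a stable range set by the number of bosonic flavors, and its standard form is shown to fail for U(1). Fyodorov and Khoruzhenko [3] enlarged the range of the bosonic identity, and the O(N) case is studied in [4]. For SU(N), which was left open in [1], there are fermionic [5] and bosonic [6] versions. The mixed case is posed in [6].

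For the coset ensembles, moments are given by Matsumoto's Weingarten calculus [7]. Several purely bosonic cases of our identity amount to classical integrals for hypergeometric functions of matrix argument [8]. Supermatrix formulas for spectral averages in Jacobi ensembles appear in [9]. I know of no earlier supersymmetric transformation that takes the seven coset ensembles, with arbitrary sources, directly to their σ-model spaces.

Such a transformation is the main result of this paper. One formula covers all ten types. The proof shows that both sides solve the same differential equation, whose solution is unique by positivity. Differential equations for one-link integrals go back to [10]. We also use the description of the ten spaces by Hermitian involutions [11], the ten series of matrix balls [12], continuation in the exponent of the weight [13], and a Schur-complement substitution of the kind familiar from superbosonization [14].

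Section II states the transformation and explains its geometry. Section III specializes it to the COE. Section IV treats fixed determinants, and Sec. V summarizes. The two theorems are proved in the Appendix.

## II. Circular Ensembles of All Ten Types

Color matrices are ordinary $L\times L$ matrices. Flavor matrices are even supermatrices of size $(m_B|m_F)$, and $m=m_B-m_F$. We write $X^t$ for transposition without signs, and
$$X^{T}=\begin{pmatrix}X_{BB}^t&-X_{FB}^t\\ X_{BF}^t&X_{FF}^t\end{pmatrix}$$
for the supertranspose. A symmetry type is specified by imposing none, one or both of the operations
$$\begin{aligned}\mathsf P X&=\Sigma X\Sigma, &\mathsf T X&=JX^tJ^{-1} &&\text{(color)},\\ \mathsf P X&=\sigma X\sigma, &\mathsf T X&=\tau X^T\tau^{-1} &&\text{(flavor)}.\end{aligned}$$
The imposed operations generate an abelian group $\Gamma$ of order $g\in\{1,2,4\}$. It carries a character $\varepsilon$ with $\varepsilon(\mathsf P)=-1$.

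When $\mathsf P$ is present, $L=2N$, $\Sigma=\mathrm{diag}(1_N,-1_N)$, and $\sigma$ is diagonal with entries $\pm1$. The superdimensions of the two eigenspaces of $\sigma$ are denoted by $m_\pm$.

When $\mathsf T$ is present, $J^t=\eta J$ with $\eta=\pm1$, and $\tau=\mathrm{diag}(\tau_B,\tau_F)$ is real orthogonal, with
$$\tau_B^t=\eta\,\varepsilon(\mathsf T)\,\tau_B,\qquad \tau_F^t=-\eta\,\varepsilon(\mathsf T)\,\tau_F .$$
When both are present and $J\Sigma=\pm\Sigma J$, we require $\tau\sigma=\mp\sigma\tau$.

Let $\mathfrak s$ and $\mathfrak z$ be the complex spaces of color and flavor matrices, respectively, with $\gamma X=\varepsilon(\gamma)X$ for all $\gamma\in\Gamma$. The *circular ensemble* consists of the Hermitian $S\in\mathfrak s$ with $S^2=1$ whose eigenvalues $\pm1$ have given multiplicities $L_\pm\ge1$. We put $\nu=L_+-L_-$. The group
$$K=\{k\in \mathrm U(L):\ \mathsf Pk=k,\ \mathsf Tk=k^{-1}\}$$
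acts transitively on the ensemble by conjugation, and $dS$ is the invariant probability measure. Here and below, conditions and terms that refer to an absent operation are omitted.

The ten types are listed in the table, where $\Omega_n$ is the standard symplectic unit of size $n$.

| Type | Ensemble | $\mathsf P$ | $J$ | $\varepsilon(\mathsf T)$ | $g$ | $\delta$ | $\delta'$ |
|---|---|---|---|---|---|---|---|
| A | U(N) | yes | none | | 2 | 0 | 0 |
| AI | U(N)/O(N) | yes | $\Sigma\Omega_L$ | + | 4 | 0 | −1 |
| AII | U(N)/Sp(N) | yes | $\Omega_L$ | + | 4 | 0 | 0 |
| D | O(N) | yes | $1$ | + | 4 | 2 | 1 |
| C | Sp(N) | yes | $\Omega_N\oplus\Omega_N$ | + | 4 | −2 | −2 |
| AIII | U(L)/U(L₊)×U(L₋) | no | none | | 1 | 0 | 0 |
| BDI | O(L)/O(L₊)×O(L₋) | no | $1$ | + | 2 | 1 | 0 |
| CII | Sp(L)/Sp(L₊)×Sp(L₋) | no | $\Omega_L$ | + | 2 | −1 | −1 |
| DIII | O(2N)/U(N) | no | $1$ | − | 2 | 1 | 1 |
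| CI | Sp(2N)/U(N) | no | $\Omega_L$ | − | 2 | −1 | −1 |

We use the convention $\mathrm{Sp}(n)\subset \mathrm U(n)$ with $n$ even, and type D includes odd $N$. Except for the three Grassmannians, $L_\pm=N$. In the first five rows,
$$S=\begin{pmatrix}0&U^\dagger\\U&0\end{pmatrix},$$
where the unitary matrix $U$ is arbitrary, symmetric, skew, real or symplectic, respectively.

### A. Generalized Hubbard–Stratonovich Transformation

The sources are a color-by-flavor matrix $\Psi=(\phi,\chi)$ and a flavor-by-color matrix $\bar\Psi=\binom{\bar\phi}{\bar\chi}$. The entries of $\phi,\bar\phi$ commute and those of $\chi,\bar\chi$ anticommute. The bar does not denote conjugation. The only constraints are
$$\Sigma\Psi=\Psi\sigma,\quad \bar\Psi\Sigma=-\sigma\bar\Psi\quad(\mathsf P),\qquad\quad \bar\Psi=\tau\Psi^tJ^{-1}\quad(\mathsf T).\tag{1}$$
The transformation reads
$$\boxed{\ \int dS\ e^{\mathrm{Tr}\,S\Psi\bar\Psi}=\mathrm{const}\int DZ\ \mathrm{SDet}(1+Z)^{\frac{L_+-m-\delta}{g}}\,\mathrm{SDet}(1-Z)^{\frac{L_--m-\delta}{g}}\ e^{\mathrm{Tr}\,\Psi Z\bar\Psi}\ }\tag{2}$$
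with the constant fixed by setting the sources to zero. The integration variable is
$$Z=\begin{pmatrix}x&\xi\\ \zeta&y\end{pmatrix}\in\mathfrak z,\qquad x=x^\dagger,\quad -1<x<1,\quad y=-y^\dagger ,$$
and $DZ$ is the flat Berezin measure in its independent entries.

A Berezin integral over a domain with boundary depends on the coordinates, so (2) needs a precise definition. Introduce a parameter $s$ and put
$$\alpha_\pm=\frac{L_\pm-m-\delta}{g}+s,\qquad I^\flat_s[h]=\int DZ\ \mathrm{SDet}(1+Z)^{\alpha_+}\mathrm{SDet}(1-Z)^{\alpha_-}\,h(Z).$$
Powers are defined by the principal matrix logarithm. In $I^\flat_s$ we integrate first over $\xi,\zeta$, then over $x$, then over $y$.

We also use coordinates $(u,y,\Theta)$. Here $u$ has the same range as $x$, the matrix $\Theta=\begin{pmatrix}0&\theta\\ \tilde\theta&0\end{pmatrix}$ lies in $\mathfrak z$, and
$$Z=\begin{pmatrix}\rho u\rho-\theta y\tilde\theta&\theta r\\ r\tilde\theta&y\end{pmatrix},\qquad \rho=(1-\theta\tilde\theta)^{1/2},\quad r=(1-y^2)^{1/2}.\tag{3}$$
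In these coordinates the weighted measure is a product, which defines the integral
$$I_s[h]=\int du\prod_\pm\mathrm{Det}(1\pm u)^{\alpha_\pm}\int dy\prod_\pm\mathrm{Det}(1\pm y)^{-\alpha_\pm-m_B/g}\int D\Theta\ e^{-\mathrm{Tr}\,\Lambda\ln(1-\tilde\theta\theta)}\,h(Z),\tag{4}$$
$$\Lambda=\alpha_++\alpha_-+(m_B+\delta+\sigma_F\,\mathrm{Tr}\,\sigma_B)/g .$$

**Theorem 1.** *Consider any of the ten types, with $L_\pm\ge1$.*

*(a) For all flavor numbers and all sufficiently large real $s$, the quotient*
$$R_s(\Psi,\bar\Psi)=I^\flat_s\big[e^{\mathrm{Tr}\,\Psi Z\bar\Psi}\big]\big/I^\flat_s[1]$$
*is well defined. It extends holomorphically to $\mathrm{Re}\,s>-1/4$ as an entire function of the sources, and*
$$R_0=\int dS\ e^{\mathrm{Tr}\,S\Psi\bar\Psi}.$$

*(b) Assume*
$$\min(L_+,L_-)\ge m+\delta',\qquad\text{and in types A, AI, AII also}\quad N\ge \max(m_+,m_-).\tag{5}$$
*Then for every $s\ge0$ the integrals $I_s[e^{\mathrm{Tr}\,\Psi Z\bar\Psi}]$ and $I_s[1]$ converge absolutely, the second is nonzero, and their quotient is $R_s$. Thus (2) holds as a convergent integral in the coordinates (3).*

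*(c) If (5) holds and $\min(L_+,L_-)\ge m_B+\delta'$, the corresponding iterated integrals $I_s^\flat$ exist and equal $I_s$ for $s\ge0$. Thus (2) holds in the flat coordinates as well.*

In applications to disorder one has $m=0$, and $m_\pm=0$ if $\mathsf P$ is present. Since $\delta'\le1$, condition (5) then holds for every matrix size.

For type A, Eq. (2) is the identity of [1], up to conventions. For types D and C with $m_B=2n_0$, part (c) returns the ranges $N\ge2n_0+1$ and $N\ge2n_0-2$ of [2]. The U(1) counterexample of [2] concerns the flat coordinates and lies outside (c).

### B. Geometric Meaning of Z

The Cayley transform $Q=(1+Z)(1-Z)^{-1}$ satisfies $\gamma Q=Q^{\varepsilon(\gamma)}$. These equations describe the Riemannian symmetric superspaces of [15]:

| Ensemble | A | AI, AII | D, C | AIII | BDI, CII | DIII, CI |
|---|---|---|---|---|---|---|
| Superspace | Gl/Gl×Gl | Osp/Osp×Osp | Osp/Gl | Gl | Gl/Osp | Osp |

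The numerical part of $Q$ is positive in the boson sector and unitary in the fermion sector. When $\mathsf P$ is present, $Q\sigma=(1+Z)\sigma(1+Z)^{-1}$ is Efetov's supermatrix.

The infinitesimal translations of the superspace are the vector fields $X-ZXZ$ with $X\in\mathfrak z$. By Eq. (A7) below they preserve
$$DQ=DZ\ \mathrm{SDet}(1-Z^2)^{-(m+\delta)/g}.$$
Hence the measure in (2) is $DQ\,\prod_\pm\mathrm{SDet}(1\pm Z)^{L_\pm/g}$, and all integration variables lie on the σ-model space.

## III. Circular Orthogonal Ensemble

In type AI we decompose with respect to $\sigma$:
$$\Psi=\begin{pmatrix}\Phi_+&0\\0&\Phi_-\end{pmatrix},\qquad Z=\begin{pmatrix}0&z\\ \tilde z&0\end{pmatrix},\qquad \tilde z=\tau_-z^T\tau_+^{-1}.$$
With $\Phi_\pm^\sharp=\tau_\pm\Phi_\pm^t$, and under condition (5), Eq. (2) becomes
$$\int_{\rm COE}dU\ e^{\mathrm{Tr}\,U\Phi_+\Phi_+^\sharp+\mathrm{Tr}\,U^\dagger\Phi_-\Phi_-^\sharp}=\Big\langle e^{\mathrm{Tr}\,\Phi_+z\Phi_-^\sharp+\mathrm{Tr}\,\Phi_-\tilde z\Phi_+^\sharp}\Big\rangle .\tag{6}$$
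Here $\langle h\rangle=I_0[h]/I_0[1]$ is the average with weight $\mathrm{SDet}(1-\tilde zz)^{(N-m)/2}$. A relation between $z$ and $\tilde z$ of this form appears in [1] as a large-$N$ saddle-point equation. In (6) it holds exactly.

To obtain spectral correlations, give the two sectors dimensions $(2n_\pm|2n_\pm)$. In each sector take $\tau_B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\tau_F=\Omega_{2n_\pm}$. Let $\omega_\pm$ be diagonal, with entries $\vartheta_{\pm a}$ on the boson pairs and $\varphi_{\pm a}$ on the fermion pairs, where $\mathrm{Im}\,\vartheta_{+a}>0>\mathrm{Im}\,\vartheta_{-b}$.

Replace $\Phi_\pm$ by $\Phi_\pm e^{\pm i\omega_\pm/2}$ in (6). Then integrate against the normalized Gaussian $\exp(-\sum_\pm\mathrm{Tr}\,\Phi_\pm\Phi_\pm^\sharp)$, taking the two members of each boson pair to be complex conjugates. The bound (A8) justifies exchanging the integrals, because $\|u\|<1$ and $|e^{\pm i\vartheta_{\pm a}}|<1$. For every $N\ge1$ we get
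$$\int_{\rm COE}dU\prod_{a=1}^{n_+}\frac{\mathrm{Det}(1-e^{i\varphi_{+a}}U)}{\mathrm{Det}(1-e^{i\vartheta_{+a}}U)}\prod_{b=1}^{n_-}\frac{\mathrm{Det}(1-e^{-i\varphi_{-b}}U^\dagger)}{\mathrm{Det}(1-e^{-i\vartheta_{-b}}U^\dagger)}=\Big\langle\mathrm{SDet}^{-N/2}\big(1-\tilde ze^{i\omega_+}ze^{-i\omega_-}\big)\Big\rangle,$$
with the branch given by the Gaussian integral.

As a check, take instead one fermion pair per sector and no bosons. Then $z$ is a quaternion with weight $(1+|z|^2)^{-N-4}$, and the same calculation gives
$$\int_{\rm COE}dU\ \mathrm{Det}(1-aU)\,\mathrm{Det}(1-bU^\dagger)=\big\langle(1+ab|z|^2)^N\big\rangle=\sum_{k=0}^N\frac{(k+1)(N+1-k)}{N+1}(ab)^k .$$
These coefficients are the known variances of the secular coefficients [16].

## IV. Circular Ensembles with Fixed Determinant

Five of the ensembles carry a determinant or Pfaffian of modulus one. For $X\in\mathfrak s$, with lower left block $X_{21}$ when $\mathsf P$ is present, put
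$$\Delta(X)=\mathrm{Det}\,X_{21}\ \ (\text{A, AI, D}),\qquad \mathrm{Pf}\,X_{21}\ \ (\text{AII}),\qquad \mathrm{Pf}(iX)\ \ (\text{DIII}).$$
Let $\Delta^*(X)=\overline{\Delta(X^\dagger)}$, so that $\Delta^*(S)=\Delta(S)^{-1}$ on the ensemble.

**Theorem 2.** *Let $f=\Delta^k$ or $f=(\Delta^*)^k$, where $k\ge0$ is an integer and $k\le1$ in types D and DIII. Then, for all flavor numbers,*
$$\int dS\ f(S)\,e^{\mathrm{Tr}\,S\Psi\bar\Psi}=\frac{f(\Psi\bar\Psi)}{\|f\|^2}\ R_{s}(\Psi,\bar\Psi),\qquad s=\frac{\deg f}{L}.\tag{7}$$
*Here $\|f\|^2$ is the mean of $|f|^2$ for the normalized Gaussian $e^{-\mathrm{Tr}X^\dagger X}$ on $\mathfrak s$. Under (5), $R_s$ is given by the convergent integral (4).*

For U(N), the effect of a determinant insertion on the one-link integral is known from character expansions [17]. Theorem 2 expresses it on the flavor side.

The average of the exponential over the level set $\Delta=e^{i\vartheta}$ is smooth in $\vartheta$, so it equals its Fourier series. In type A write $A=\Psi\bar\Psi$, and use the Gaussian moment $\|\Delta^k\|^2=\prod_{j=0}^{N-1}(j+k)!/j!$. This gives
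$$\int_{\mathrm{SU}(N)}dU\ e^{\mathrm{Tr}\,UA_{12}+\mathrm{Tr}\,U^\dagger A_{21}}=R_0+\sum_{k\ge1}\ \prod_{j=0}^{N-1}\frac{j!}{(j+k)!}\ \big(\mathrm{Det}^kA_{12}+\mathrm{Det}^kA_{21}\big)\,R_{k/2}.\tag{8}$$
The factor $R_{k/2}$ is the type A flavor integral with weight $\mathrm{SDet}(1-\tilde zz)^{N-m+k}$. In contrast with the standard forms in [5, 6], the baryon determinants stand outside the integral. The same argument treats SU(N)/SO(N) and SU(N)/Sp(N). For SO(N) and SO(2N)/U(N) one adds the two terms $k=0,1$ of (7).

## V. Summary and Outlook

Equation (2) maps each of the ten circular ensembles onto its own symmetric superspace, and Eq. (7) allows the determinant or Pfaffian to be fixed. Both hold for arbitrary sources, so they can be applied node by node to a network of independent random scatterers.

Outside (5) the flavor integral is defined here only by continuation in $s$. Outside the range of Theorem 1(c) we make no claim for the flat coordinates at $s=0$. It would be useful to find the boundary terms by which the two coordinate systems differ there.

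## Appendix

Throughout, $A=\Psi\bar\Psi$ and $M=\bar\Psi\Psi$. Thus $\mathrm{Tr}\,\Psi X\bar\Psi=\mathrm{STr}\,MX$ and $\mathrm{Tr}A^n=\mathrm{STr}M^n$.

### 1. Algebraic identities

For every flavor matrix $X$ and every $\gamma\in\Gamma$,
$$\gamma(\Psi X\bar\Psi)=\varepsilon(\gamma)\,\Psi\,(\gamma X)\,\bar\Psi .\tag{A1}$$
For $\mathsf P$ this is immediate from (1). For $\mathsf T$, let $\varpi=\mathrm{diag}(1_{m_B},-1_{m_F})$. Reordering odd factors gives
$$(\Psi X)^t=X^T\Psi^t,\qquad(\Psi X\Psi^t)^t=\Psi\,\varpi X^T\,\Psi^t .$$
Apply the second formula to $X\tau$, and use $\varpi\tau^t=\eta\varepsilon(\mathsf T)\tau$ and $J(J^{-1})^t=\eta$. This proves (A1).

It follows that $A\in\mathfrak s$, and that $\Psi Z\bar\Psi$ is $\Gamma$-fixed for $Z\in\mathfrak z$. Taking the trace of (A1) for all $X$ shows that $M\in\mathfrak z$.

Call $\mathsf T$ and $\mathsf{PT}$ *reversing*, since they reverse products. For a reversing $\gamma$, let $\eta_\gamma$ be the symmetry sign of its color matrix, $J$ or $\Sigma J$. The table lists $\delta=\sum_{\gamma\ \rm rev}\eta_\gamma$. By our conventions, the corresponding flavor matrix, $\tau_B$ or $\sigma_B\tau_B$, has symmetry sign $\varepsilon(\gamma)\eta_\gamma$.

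Let $\{H_i\}$ be an orthonormal Hermitian basis of the $\Gamma$-fixed color matrices, and $\{Y_i\}$ one of the complexified Lie algebra of $K$. The projectors onto these spaces are $g^{-1}\sum_\gamma\gamma$ and the same sum with the reversing terms negated. Inserting them into the completeness relation for matrix units gives
$$\left.\begin{matrix}\sum_i H_iXH_i\\[2pt] \sum_i Y_iXY_i\end{matrix}\right\}=\frac1g\Big(\mathrm{Tr}X+\Sigma\,\mathrm{Tr}(\Sigma X)\pm\sum_{\gamma\ \rm rev}\eta_\gamma\,\gamma X\Big).\tag{A2}$$

Next, if the map $X\mapsto aX+Xb$ preserves $\mathfrak z$, its supertrace on $\mathfrak z$ is
$$\frac1g\Big((m+\delta)\,\mathrm{STr}(a+b)-\mathrm{STr}\,\sigma\ \mathrm{STr}\,\sigma(a+b)\Big).\tag{A3}$$
To see this, compose the map with the projector $g^{-1}\sum\varepsilon(\gamma)\gamma$ and take the supertrace on all flavor matrices. The identity contributes $m\,\mathrm{STr}(a+b)$, and $\mathsf P$ contributes the term containing $\sigma$. A reversing $\gamma$ exchanges the two odd blocks, so only the even blocks contribute. Since $X\mapsto pX^tq$ has trace $\mathrm{Tr}\,p^tq$, that contribution is $\eta_\gamma\mathrm{STr}(a+b)$. Setting $m_F=0$ or $m_B=0$ in (A3) gives the trace on a single even block.

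### 2. A differential equation with a unique solution

For $\Gamma$-fixed $H$, let $D_H$ generate the flow $(\Psi,\bar\Psi)\mapsto(e^{tH}\Psi,\bar\Psi e^{tH})$, which preserves (1). Put
$$\mathcal L=\tfrac14\sum_iD_{H_i}^2,\qquad \mathcal E=\tfrac12D_1 .$$
Since $-1\in K$, a homogeneous $K$-invariant polynomial in the sources has even degree $2d$, and $\mathcal E$ multiplies it by $d$. Consider the equation
$$\big(\mathcal L+(2s-\delta/g)\,\mathcal E\big)G=\big(\mathrm{Tr}A^2+(\nu/g)\,\mathrm{Tr}A\big)G .\tag{A4}$$

**Lemma 1.** *For $\mathrm{Re}\,s>-1/4$, the $K$-invariant formal power series that solve (A4) are the multiples of a single series $G_s$ with constant term 1. This series is entire in the sources and holomorphic in $s$.*

*Proof.* The Hilbert–Schmidt norm on the linear space defined by (1) induces the positive definite boson–fermion Fock product on polynomials in the sources. For Hermitian $H$, the operator $D_H$ is the second quantization of a Hermitian map, so it is self-adjoint in each degree. The operator $\mathcal L$ commutes with $K$.

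Write $1=\sum_j\Pi_j$, where the $\Pi_j$ are the minimal $\Gamma$-fixed diagonal projections. Their rank is $\kappa=1$ in types A, D, AIII, BDI and DIII, where $\delta/g\le1/2$. It is $\kappa=2$ in the other types, where $\delta\le0$.

The number operator $D_{\Pi_j}$ has nonnegative integer eigenvalues. The element $1-2\Pi_j\in K$ acts as $\exp(i\pi D_{\Pi_j})$, so an invariant polynomial involves only even eigenvalues. The matrices $\Pi_j/\sqrt\kappa$ are orthonormal. Hence, as quadratic forms on invariant polynomials,
$$\mathcal L\ge\frac1{4\kappa}\sum_jD_{\Pi_j}^2\ge\frac1{2\kappa}\sum_jD_{\Pi_j}=\frac{\mathcal E}{\kappa}.$$
In every type it follows that $\mathcal L-(\delta/g)\mathcal E\ge\mathcal E/2$.

On invariants of degree $2d>0$, the operator on the left of (A4) is therefore invertible, with inverse of norm at most $[(\frac12+2\,\mathrm{Re}\,s)d]^{-1}$. So (A4) determines the components $G^{(d)}$ of degree $2d$ recursively, and they are holomorphic in $s$.

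Multiplication by a fixed polynomial of degree $2j$, as a map into degree $2d$, has norm $O(d^j)$. Thus, locally uniformly in $s$,
$$\|G^{(d)}\|\le C\big(d\,\|G^{(d-2)}\|+\|G^{(d-1)}\|\big),\qquad\text{whence}\qquad\|G^{(d)}\|\le C_1^d\sqrt{d!}\,.$$
A nonzero monomial of degree $2d$ in $n$ orthonormal variables has squared norm at least $(2d)!/n^{2d}$. The coefficients of $G^{(d)}$ are therefore at most $C_2^d/\sqrt{d!}$, which proves convergence. ∎

### 3. The color integral

On functions of $A$, the operator $D_H$ generates $A\mapsto e^{tH}Ae^{tH}$. Let $D'_Y$ generate $A\mapsto e^{tY}Ae^{-tY}$, and put $\mathcal L'=\frac14\sum_i(D'_{Y_i})^2$. The anticommutator $\{A,S\}$ lies in the span of the $H_i$, and $[A,S]$ lies in the span of the $Y_i$. For $E=e^{\mathrm{Tr}SA}$, differentiation and (A2) give
$$4\mathcal LE=\Big(\mathrm{Tr}\{A,S\}^2+\tfrac{2(L+\delta)}g\mathrm{Tr}SA+2\sum_i\mathrm{Tr}\,AH_iSH_i\Big)E,$$
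$$4\mathcal L'E=\Big(\mathrm{Tr}[A,S]^2+\tfrac{2(L-\delta)}g\mathrm{Tr}SA-2\sum_i\mathrm{Tr}\,AY_iSY_i\Big)E .$$
Subtract, and use (A2) together with $S^2=1$, $\mathrm{Tr}S=\nu$ and $\mathrm{Tr}\,\Sigma S=0$:
$$\big(\mathcal L-\mathcal L'-(\delta/g)\mathcal E\big)E=\big(\mathrm{Tr}A^2+(\nu/g)\mathrm{Tr}A\big)E .\tag{A5}$$
The average of $E$ is $K$-invariant, so $\mathcal L'$ annihilates it. By Lemma 1,
$$\int dS\ e^{\mathrm{Tr}SA}=G_0 .\tag{A6}$$

### 4. The flavor integral for large Re s

Now let $E=e^{\mathrm{STr}MZ}=e^{\mathrm{Tr}B}$, where $B=\Psi Z\bar\Psi$ is $\Gamma$-fixed. By (A2),
$$\mathcal LE=\Big(\mathrm{STr}(MZ)^2+\tfrac{L+\delta}g\,\mathrm{STr}MZ\Big)E,\qquad \mathcal EE=(\mathrm{STr}MZ)\,E .$$
Consider the vector field $V=M-ZMZ$ on $\mathfrak z$. Its derivative is $X\mapsto-ZMX-XMZ$, and $\mathrm{STr}\,\sigma\{M,Z\}=0$. From (A3) and direct differentiation,
$$\mathrm{div}\,V=-\tfrac{2(m+\delta)}g\,\mathrm{STr}MZ,\qquad V\ln\mathrm{SDet}(1\pm Z)=\pm\mathrm{STr}M-\mathrm{STr}MZ .\tag{A7}$$
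Also $VE=(\mathrm{STr}M^2-\mathrm{STr}(MZ)^2)E$.

The function $E$ is a polynomial in $y$ of bounded degree, because $M_{FF}$ has nilpotent entries. Expanding the weight in the odd variables produces only boundedly many factors $(1\pm x)^{-1}$ and $(1\pm y)^{-1}$. For large $\mathrm{Re}\,s$ the integrand therefore vanishes to any prescribed order, both at the boundary of the $x$-domain and as $y\to\infty$. Integration by parts along $V$ has no boundary term, and yields
$$I_s^\flat\Big[\Big(\mathrm{STr}M^2+\tfrac\nu g\mathrm{STr}M-\mathrm{STr}(MZ)^2-\big(\tfrac Lg+2s\big)\mathrm{STr}MZ\Big)E\Big]=0 .$$
This says that $I^\flat_s[E]$ solves (A4). It depends only on $M$, so it is $K$-invariant. By Lemma 1, $I^\flat_s[E]=I^\flat_s[1]\,G_s$.

We next show that $I_s^\flat[E]=I_s[E]$ for large $\mathrm{Re}\,s$. Fix $y$. In the coordinates (3) one has $\xi(1\pm y)^{-1}\zeta=\theta(1\mp y)\tilde\theta$, and hence
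$$\mathrm{SDet}(1\pm Z)=\mathrm{Det}(1-\theta\tilde\theta)\ \mathrm{Det}(1\pm u)\,/\,\mathrm{Det}(1\pm y).$$

The Jacobians follow by exponentiating (A3). Note that $\mathrm{Tr}\,\sigma_F\ln r=0$, since $y$ anticommutes with $\sigma_F$. With $\hat r=\mathrm{diag}(1,r)$, the map $X\mapsto\hat rX\hat r$ has Berezinian $\mathrm{Det}\,r^{-2(m+\delta)/g}$ on $\mathfrak z$, and determinant $\mathrm{Det}\,r^{2(m_F-\delta)/g}$ on the FF block. The odd substitution therefore contributes the quotient, $\mathrm{Det}\,r^{-2m_B/g}$.

The substitution $u\mapsto x$ contributes
$$\exp\frac1g\mathrm{Tr}\big[(m_B+\delta-\sigma_B\mathrm{Tr}\,\sigma_B)\ln(1-\theta\tilde\theta)\big].$$
Using $\mathrm{Tr}(\theta\tilde\theta)^n=-\mathrm{Tr}(\tilde\theta\theta)^n$ and $\mathrm{Tr}\,\sigma_B(\theta\tilde\theta)^n=\mathrm{Tr}\,\sigma_F(\tilde\theta\theta)^n$, we obtain the density in (4). Berezin's change of variables formula [18] applies, because the integrand extended by zero has compact support in $x$ and as many derivatives as needed.

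### 5. Convergence

**Lemma 2.** *In the coordinates (3), every coefficient of $e^{\mathrm{Tr}\,\Psi Z\bar\Psi}$, expanded in all the odd variables, is bounded by*
$$q\ \big|e^{\mathrm{Tr}\,\phi u\bar\phi}\big|\ \mathrm{Det}\,r^{L/g},\tag{A8}$$
*where $q$ is a polynomial in $\|\phi\|$ and $\|\bar\phi\|$ that does not depend on $u$ or $y$.*

*Proof.* Let $p_j$ be the spectral projections of $-y^2$, with ranks $n_j$ and eigenvalues $\lambda_j^2$, $\lambda_j\ge0$. Put $r_j=(1+\lambda_j^2)^{1/2}$. Regard FF matrices as flavor matrices by padding with zeros. The $p_j$ are $\Gamma$-fixed. For $\lambda_j>0$ set
$$e_j=yp_j/\lambda_j,\qquad v_j=p_j-\Theta e_j,\qquad \tilde v_j=p_j-e_j\Theta .$$
Since $e_j^2=-p_j$, Eq. (3) can be written
$$Z=\mathrm{diag}(\rho u\rho,0)+\sum_j(r_j-\lambda_j)(\Theta p_j+p_j\Theta)+\sum_{\lambda_j>0}\lambda_j\,v_je_j\tilde v_j .$$
Apart from $u$ itself, the first two terms are nilpotent with bounded coefficients.

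The entries of $\Psi v_j=\Psi v_jp_j$ and $\tilde v_j\bar\Psi=p_j\tilde v_j\bar\Psi$ are odd. Both $v_j$ and $\tilde v_j$ commute with $\sigma$, and $\tilde v_j=\mathsf Tv_j$. Hence the pair $(\Psi v_j,\tilde v_j\bar\Psi)$ satisfies (1). Without constraints its entries would span a complex space of dimension at most $2Ln_j$. Each imposed operation halves this bound, leaving $2Ln_j/g$.

The quadratic expression $\mathrm{Tr}\,\Psi v_je_j\tilde v_j\bar\Psi$ therefore has vanishing powers beyond $Ln_j/g$. So $\lambda_j$ occurs in the exponential with at most this power. Finally, $\prod_jr_j^{Ln_j/g}=\mathrm{Det}\,r^{L/g}$. ∎

For $\mathrm{Re}\,s\ge0$, the modulus of the $y$-weight in (4), multiplied by $\mathrm{Det}\,r^{L/g}$, is at most $\mathrm{Det}\,r^{-2(m_F-\delta)/g}$. This function is integrable. Indeed, the Cayley transform maps the $y$-space bijectively onto an open subset of the compact manifold
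$$\{Q\in \mathrm U(m_F):\ \gamma Q=Q^{\varepsilon(\gamma)}\ \text{for all }\gamma\}.$$
It satisfies $\|dQ\|=2\|r^{-1}dy\,r^{-1}\|$, so by (A3) the Riemannian volume element is a constant times $\mathrm{Det}\,r^{-2(m_F-\delta)/g}dy$.

The $u$-integral converges if $\mathrm{Re}\,\alpha_\pm\ge(\delta'-\delta)/g$. For $\delta'=\delta$ its integrand is bounded. In type BDI the singularities are at worst $\prod_i(1-u_i^2)^{-1/2}$ in the eigenvalues of a real symmetric matrix. In types AI and D they have the same form in the singular values of a real rectangular or complex symmetric matrix. These singularities are integrable.

Consequently, under (5), $I_s[E]$ converges absolutely and is continuous for $\mathrm{Re}\,s\ge0$, and it is holomorphic for $\mathrm{Re}\,s>0$.

### 6. Normalization

**Lemma 3.** *$I_s[1]\ne0$ for all large real $s$, and under (5) for all $s\ge0$.*

*Proof.* We use the gamma integral of a symmetric cone [13, Ch. VII]. Consider the complex, real or quaternionic Hermitian matrices, of size $n$ when written as complex matrices. Put $n_*=n$, $(n+1)/2$ or $(n-1)/2$, respectively. Assume $\lambda\ge n$ in the complex case and $\lambda\ge n/2$ otherwise. Then $w_\lambda(W)\propto e^{-\mathrm{Tr}W}\mathrm{Det}\,W^{\lambda-n_*}$ is a probability density on $W>0$, and
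$$\int dW\,w_\lambda(W)\,e^{\mathrm{Tr}WX}=\mathrm{Det}(1-X)^{-\lambda}\qquad(\mathrm{Re}X<1).\tag{A9}$$
Let $\mathfrak h_F$ denote the $\Gamma$-fixed Hermitian FF matrices. The integral $I_s[1]$ has three factors, and the $u$-factor is positive.

*The $y$-factor.* Its integrand is positive if $\nu=0$. Otherwise the type is AIII, BDI or CII, and $y$ ranges over $i\mathfrak h_F$, with $n_*=(m_F-\delta)/g$. The exponents are $-\lambda_\pm$, where $\lambda_\pm=n_*+L_\pm/g+s$. By (A9) and Plancherel's theorem, the factor is a positive multiple of $\int w_{\lambda_+}w_{\lambda_-}>0$.

*The odd factor.* The matrix $\tilde\theta\theta$ is $\Gamma$-fixed. Condition (5) gives $L\ge m+\delta'+1\ge m+\delta$. There are three cases.

- Without $\mathsf P$, the space $\mathfrak h_F$ has size $m_F$. It is complex for $g=1$, and real or quaternionic for $g=2$. We have $\Lambda=(L-m-\delta+m_F)/g+2s\ge m_F/g$.
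- In types C and D, the operation $\mathsf T$ exchanges the two $\sigma$-blocks. So $\mathfrak h_F$ is complex of size $m_F/2$. The same formula for $\Lambda$ holds, and the exponent on one block is $2\Lambda\ge m_F/2$.
- In types A, AI and AII, the space $\mathfrak h_F$ has two blocks of sizes $m_{F\pm}$, complex in type A and real or quaternionic otherwise. On them $\Lambda_\pm=2(N-m_\mp+m_{F\pm})/g+2s\ge2m_{F\pm}/g$.

For large $s$ these inequalities hold without (5). In each case (A9) expresses the odd weight as an average of $e^{\mathrm{Tr}W\tilde\theta\theta}$ over positive $W\in\mathfrak h_F$.

The substitution $(\theta,\tilde\theta)\mapsto(\theta W^{1/2},W^{1/2}\tilde\theta)$ is a positive definite linear map of the odd part of $\mathfrak z$. Hence $\int D\Theta\,e^{\mathrm{Tr}W\tilde\theta\theta}$ is a positive multiple of $\int D\Theta\,e^{\mathrm{Tr}\,\tilde\theta\theta}$. The latter is nonzero, since $\mathrm{Tr}\,\tilde\theta\theta=-\frac12\mathrm{STr}\,\Theta^2$ and the $\Gamma$-invariant supertrace form is nondegenerate on each eigenspace of $\Gamma$. The average is therefore nonzero. ∎

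### 7. Proof of Theorem 1

For large real $s$, Sec. 4 and Lemma 3 give $R_s=G_s$. Lemma 1 and (A6) then prove (a).

Under (5), Sec. 5 allows us to continue the identity $I_s[E]=I_s[1]\,G_s$ from large $\mathrm{Re}\,s$ to $\mathrm{Re}\,s\ge0$. With Lemma 3 this proves (b).

For (c), fix $y$ and write
$$\mathrm{SDet}(1\pm Z)=\mathrm{Det}(1\pm x)\,/\,\mathrm{Det}\big(1\pm y-\zeta(1\pm x)^{-1}\xi\big).$$
Let $p_j$ now be the spectral projections of $x^2$, with ranks $n_j$ and eigenvalues $x_j^2$. Then
$$\zeta(1\pm x)^{-1}\xi=\sum_j(1-x_j^2)^{-1}\,\zeta p_j(1\mp x)p_j\xi .$$
For $x_j\neq0$, the entries of $\zeta p_j$ and $p_j\xi$ span at most $2n_jm_F/g$ odd dimensions. Indeed, $\mathsf T$ determines one of these matrices from the other. The operation $\mathsf P$ halves the count because $p_j$ has rank $n_j/2$ in each $\sigma$-sector.

So $(1-x_j^2)^{-1}$ occurs with power at most $n_jm_F/g$. After the odd integration, the flat integrand is therefore bounded by a constant times
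$$\prod_\pm\mathrm{Det}(1\pm x)^{\mathrm{Re}\,\alpha_\pm-m_F/g},$$
locally uniformly in $s$. By Sec. 5 and the hypothesis of (c), this is integrable for $\mathrm{Re}\,s\ge0$.

At fixed $y$, the inner integrals in the two coordinate systems are thus continuous for $\mathrm{Re}\,s\ge0$ and holomorphic in the interior. They agree for large $\mathrm{Re}\,s$, so they agree throughout. Integration over $y$ proves (c). ∎

### 8. Proof of Theorem 2

Regard $F(A)=\int dS\,f(S)e^{\mathrm{Tr}SA}$ as a power series on $\mathfrak s$. Under conjugation by $K$, the series $F$ and the polynomial $f$ transform by the same character.

We first show that $F=fG$, where $G$ is a formal series in the traces $\mathrm{Tr}A^{2n}$. Restrict to the subspace $A_{21}=\mathrm{diag}(a_j)$, $A_{12}=\mathrm{diag}(b_j)$. In type AII these blocks are tensored with $\Omega_2$. In type D we have $b_j=a_j$. In type DIII take $A=\mathrm{diag}(a_j)\otimes\Omega_2$ and put $b_j=a_j$.

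The group $K$ permutes the pairs $(a_j,b_j)$, and it acts on each pair by $(e^{i\vartheta}a_j,e^{-i\vartheta}b_j)$, with $e^{i\vartheta}=\pm1$ in types D and DIII. On this subspace, each homogeneous component of $F$ is therefore $f$ times a symmetric polynomial in the $a_jb_j$. Such a polynomial is a polynomial in the $\mathrm{Tr}A^{2n}$. By the singular value decomposition and its symmetric and skew versions, every Hermitian element of $\mathfrak s$ is $K$-conjugate into the subspace. The identity thus holds on a real form of $\mathfrak s$, and hence on $\mathfrak s$.

Put $a=2\deg f/L$. The transformation laws of the determinant and the Pfaffian give $D_Hf=a(\mathrm{Tr}H)f$. Since $\sum_i(\mathrm{Tr}H_i)H_i=1$, it follows that
$$\mathcal L(fG)=f\,(\mathcal L+a\mathcal E+a^2L/4)\,G,\qquad \mathcal E(fG)=f\,(\mathcal E+aL/2)\,G .$$
In types A, AI and AII we have $\delta=0$ and $D'_YF=\mp a(\mathrm{Tr}\,\Sigma Y)F$. Here $\Sigma$ lies in the span of the $Y_i$, so $\mathcal L'F=(a^2L/4)F$. In types D and DIII we have $\mathcal L'F=0$, $\delta/g=1/2$ and $a\in\{0,1\}$.

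Multiply (A5) by $f(S)$ and integrate. In both cases the constant terms cancel. After division by $f$ we find that $G$ solves (A4) with $s=a/2$. Substituting $A=\Psi\bar\Psi$ and applying Lemma 1 gives $G=c\,R_{a/2}$, where $c$ is the constant term of $G$.

It remains to find $c$. With $d=\deg f$, the lowest component of $F$ is
$$\int dS\ f(S)\,\frac{(\mathrm{Tr}\,S^\dagger A)^d}{d!}=c\,f(A).$$
The kernel $(\mathrm{Tr}\,S^\dagger A)^d/d!$ reproduces homogeneous polynomials of degree $d$ for the Gaussian scalar product on $\mathfrak s$. Taking the scalar product with $f$ gives $c\,\|f\|^2=\int dS\,|f(S)|^2=1$. ∎
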